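# Optimizing a Fully Grown Random Forest: Proximity Constraints Recover the True Optimum in a Sparse Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to make a decision from data is to fit a random forest and maximize its prediction. We study the true value of this decision for forests of fully grown CART trees. We assume $n$ independent uniform binary variables, Gaussian noise, and a linear response in which $s$ variables have effects of comparable size. Each tree uses a constant fraction of the data, drawn without replacement, and $m$ candidate variables per split, where $n^\gamma\le s\le\min\{m,\sqrt{n/m}\}$ for a fixed $\gamma>0$. The numbers of observations and trees are sufficiently large powers of $n$. In this regime the forest explains a vanishing fraction of the signal. Its maximizer copies the relevant variables of a training point and attains a vanishing fraction of the true optimum. We prove that maximizing the same forest under Mišić's proximity constraint, with bound $m/n$, attains a $1-o(1)$ fraction of the true optimum. The proof rests on an expansion of the forest that holds at all $2^n$ decisions simultaneously.

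**Keywords:** tree ensembles; random forests; proximity; prescriptive analytics; optimizer's curse.

## 1. Introduction

A random forest predicts by averaging many regression trees. Each tree is fitted to a random part of the data, and each split is the best among a few randomly drawn candidate variables. When the variables are controllable, the forest can also serve as an objective function. Mišić (2020) formulated its maximization as a mixed-integer optimization (MIO) problem and used it to propose molecules and prices.

That paper assumes that the forest describes the outcome accurately and sets statistical questions aside. Its drug design study shows why those questions matter. The *proximity* of two points is the fraction of trees that put them in the same leaf. Each optimal molecule had proximity between 0.11 and 0.71 to some tested molecule, although its average proximity to the data was below 0.002. To obtain novel molecules, Mišić imposed an upper bound on proximity and measured the loss in predicted value.

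In this paper we ask what happens to the *true* value. Can optimizing a forest produce a decision far better than anything in the data? Does forcing the decision away from the data help or hurt? Bounds on average prediction error cannot answer these questions, because the optimizer searches exponentially many points and can exploit an error at any one of them.

We answer both questions for a sparse linear model with uniform binary variables, effects of comparable size and Gaussian noise. The trees use the empirical CART criterion, are grown to one observation per leaf, and use the same responses for splitting and prediction. Our contributions are as follows.

1. **We give a uniform expansion of the forest.** At every decision, the forest equals an explicit small multiple of the true response, up to a lower-order error and a term controlled by the decision's maximum proximity to the data.
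2. **We show that the proximity constraint recovers the true optimum.** With a suitable bound, every optimal solution attains a $1-o(1)$ fraction of the true optimum. This holds although every training point attains only a vanishing fraction, and although the forest predicts asymptotically no better than a constant.
3. **We show that the unconstrained problem fails.** Each of its optimal solutions agrees with a single training point on all relevant variables.

The results are asymptotic. They require subsampling without replacement, large polynomial numbers of observations and trees, and the relation between sparsity and the number of candidates in Assumption 2. That relation permits the common choice of $\lfloor\sqrt n\rfloor$ candidates. Least squares would also solve our model. The purpose of the model is to determine what the forest-based procedure does.

Section 2 reviews related work. Section 3 states the model and the theorems, Section 4 presents the main steps of the analysis, and Section 5 concludes. All proofs are in the electronic companion.

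## 2. Literature review

Work on optimizing tree ensembles has concentrated on formulations and algorithms. Kantchelian et al. (2016) use MIO to find adversarial inputs. Biggs et al. (2023) allow polyhedral constraints and bound the loss from optimizing a subset of the trees. Kim et al. (2024) derive stronger formulations from multilinear optimization. These results concern the fitted objective, whereas ours concern the response that generated the data.

Optimizing noisy estimates causes systematic disappointment (Smith and Winkler 2006). For learned objectives, the usual remedy is to keep the solution *near* the data (Mistry et al. 2021, Shi et al. 2024, Zhu and Burer 2024). Lyu et al. (2026) identify limits on offline optimization far from the data. In our model the independent design supports extrapolation, and the helpful constraint points in the opposite direction.

Consistency results for CART forests mostly concern mean squared error (Scornet et al. 2015, Syrgkanis and Zampetakis 2020, Klusowski and Tian 2024). The uniform concentration bounds of Wager and Walther (2015) require large leaves. Chetverikov et al. (2026) prove that deep forests with one covariate are inconsistent, and they use the symmetry under negation of the responses that we also use.

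Two earlier ideas anticipate the form of our expansion. Wyner et al. (2017) describe interpolating forests as smooth functions with spikes at the data. Mentch and Zhou (2020) interpret candidate sampling as shrinkage, and Mei et al. (2026) analyze how it allocates the splits of population CART. We know of no earlier guarantee of true near-optimality for a maximizer of a fully grown CART forest.

Our proofs use Hoeffding's (1963) block representation of U-statistics and a Cramér-type theorem of Feller (1943). Proposition 2 adapts the disjoint-family and deletion arguments of Erdős and Tetali (1990) and Janson and Ruciński (2004).

## 3. Model

### 3.1. Background

We observe $N$ independent rows $(X_j,Y_j)$ and call $Y_j$ the label of row $j$. Fix constants $\gamma>0$, $\kappa\ge1$, $\sigma>0$ and $\rho\in(0,1]$. All limits are as $n\to\infty$.

**Assumption 1.** $X_j$ is uniform on $\{-1,1\}^n$ and $Y_j=f(X_j)+\sigma\zeta_j$, where $\zeta_j$ is an independent standard normal variable and
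$$f(x)=\sum_{i=1}^s\beta_ix_i,\qquad \frac1{\kappa\sqrt s}\le|\beta_i|\le\frac{\kappa}{\sqrt s}.$$

We call the first $s$ variables *relevant*. The forest is not told which they are.

A tree first retains a uniformly random set of $\lceil\rho N\rceil$ rows. At each node it draws $m$ distinct candidate variables uniformly from all $n$. Among the candidates that are nonconstant on the node, it splits on the one that most reduces the sum of squared errors, breaking ties at random. If every candidate is constant, the node is a leaf and predicts its mean label.

**Assumption 2.** $n^\gamma\le s\le\min\{m,\sqrt{n/m}\}$ and $N=\lceil n^\lambda\rceil$ for a constant $\lambda$. The forest has $T\ge n^4$ trees, grown independently given the data.

For example, $m=\lfloor\sqrt n\rfloor$ allows every $s$ between $n^\gamma$ and $n^{1/4}$.

The true optimum is $Z^*=\sum_i|\beta_i|$, which is of order $\sqrt s$. By Hoeffding's inequality, $\max_jf(X_j)=O(\sqrt{\log n})$ with probability tending to one. A sample would need size $e^{\Omega(s)}$ to be likely to contain a point of value $Z^*/2$.

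### 3.2. Optimization model

Let $F_T(x)$ be the average prediction of the trees. Let $\pi_T(x,x')$ be the fraction of trees in which $x$ and $x'$ share a leaf. We consider
$$\underset{x\in\{-1,1\}^n}{\text{maximize}}\quad F_T(x)\qquad\text{subject to}\quad \pi_T(x,X_j)\le c,\quad j=1,\dots,N.\tag{1}$$
This is the proximity-constrained problem of Mišić (2020), whose constraints are linear in the leaf variables of his formulation. Taking $c=1$ gives the unconstrained problem.

Let $F$ and $\pi$ be the expectations of $F_T$ and $\pi_T$ given the data. Define
$$\pi_{\max}(x)=\max_j\pi(x,X_j),\qquad \alpha=\frac mn\log_2\frac Ns .$$

### 3.3. Theoretical properties

In each theorem, Assumptions 1 and 2 hold and $\lambda$ is any constant above a threshold. The threshold depends only on $\gamma,\kappa,\sigma,\rho$ and, in Theorem 1, on $\varepsilon$. It is large and we have not optimized it. All $o(\cdot)$ terms are uniform in $x$.

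**Theorem 1.** *Fix $\varepsilon\in(0,1)$. With probability tending to one, every $x\in\{-1,1\}^n$ satisfies*
$$|F(x)-\alpha f(x)|\le o(\alpha\sqrt s)+(\log n)\,\pi_{\max}(x)^{1-\varepsilon}.$$

The factor $\alpha$ has a simple meaning. A relevant variable is offered at a node with probability $m/n$, and it stands out from the noise during roughly the first $\log_2(N/s)$ levels. Since $\alpha\sqrt s\to0$, the signal in the forest is far smaller than the noise in one leaf. The theorem says that a decision of low proximity cannot exploit that noise, even on this small scale. This gives our main result.

**Theorem 2.** *Let $1/n\le c\le m/n$. With probability tending to one, problem (1) is feasible and every optimal solution $\hat x$ satisfies*
$$f(\hat x)\ge(1-o(1))Z^*.$$
*At the same time, $\mathbb E_X(F_T(X)-f(X))^2/\mathbb E_Xf(X)^2\to1$ in probability, where $X$ is a new uniform point.*

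**Theorem 3.** *Let $c=1$. With probability tending to one, every optimal solution $\hat x$ of (1) agrees with some training point on all relevant variables. In particular, $f(\hat x)=O(\sqrt{\log n})=o(Z^*)$.*

The predicted and true values thus rank the two solutions in opposite orders. The proofs give the following comparison.

| | Predicted value | True value |
|---|---|---|
| Unconstrained | $\Theta(\sqrt{\log n})$ | $O(\sqrt{\log n})$ |
| Proximity at most $m/n$ | $o(1)$ | $(1-o(1))Z^*=\Theta(\sqrt s)$ |

## 4. Analysis

Put $L=\log n$, $\Lambda=e^{\sqrt L}$ and $D=\lceil L^2\rceil$. We write $\tilde O(u)$ for a quantity at most $\Lambda^{O(1)}u$ in absolute value. A quantity is *negligible* if it is eventually below $\exp(-L^K)$ for every fixed $K$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

A *cell* is a subcube obtained by fixing at most $D$ variables. There are $\exp(O(L^3))$ cells, so w.o.p. statements survive a union bound over them. We use the depths
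$$\ell_1=\lceil0.8\log_2N\rceil,\qquad \ell_2=\lfloor\log_2(\rho N/n^{20})\rfloor,$$
and we put $g=\ell_2-\ell_1$. Let $\pi_\ell(x,x')$ be the probability, given the data, that the first $\ell$ levels of a tree do not separate $x$ from $x'$.

### 4.1. A fixed decision

For a set $S$ of variables, let $f_S(x)$ be the sum of $\beta_ix_i$ over the relevant $i\in S$. Define
$$h_S(x)=f_S(x)+\frac mn\log_2\frac{n^{20}}s\,f(x).$$

**Proposition 1.** *Fix $x$ and a set $S$ of $\ell_2$ variables. Take $b\in[n^{20}/2,4n^{20}]$ independent rows conditioned to agree with $x$ on $S$. Grow a tree on all of them, stopping at depth $D$. Then w.o.p. its expected prediction at $x$, given the rows, is $h_S(x)+o(\alpha\sqrt s)$.*

The difficult nodes have size about $sL$. There a relevant variable wins only with help from the noise, and the same noise drives all later splits. We control the resulting bias by reflecting the labels in a child about their sample mean. This reverses the bias and almost never changes the earlier splits.

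### 4.2. All decisions at once

The failure probability in Proposition 1 is too large for a union bound over $2^n$ decisions. However, failure in $n$ disjoint cells is unlikely enough. Hence nearly all failures for a given decision can be attributed to a small set of rows.

**Proposition 2.** *Let $\ell\in\{\ell_1,\ell_2\}$. For a decision $x$, a row $j$ and a set $S$ of $\ell$ variables, let $J_S$ be the set of rows other than $j$ that agree with $x$ on $S$. Attach to each triple $(x,j,S)$ a property that depends only on the subsample, row $j$ and the rows in $J_S$.*

*Suppose that, conditionally on $J_S$, row $j$ and the subsample, this property holds w.o.p., uniformly, whenever $|Y_j|\le\Lambda$ and the number of retained rows in $J_S$ is within a factor two of $\rho N2^{-\ell}$.*

*Then w.o.p. every pair $(x,j)$ has a set $U$ of at most $2nN2^{-\ell}$ rows, with $j\notin U$, for which the following holds. If $S$ consists of the first $\ell$ split variables on the path of $x$, then with probability $1-n^{-\omega(1)}$ over the tree, either the property holds or $J_S$ meets $U$.*

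### 4.3. The role of proximity

Call row $j$ *heavy* for $x$ if $\pi_{\ell_2}(x,X_j)>n^{-23}$. Rows of $U$ that are not heavy are met too rarely to matter. The constraint in (1) sees only leaves, so we must show that it detects heavy rows.

**Proposition 3.** *Fix $\varepsilon\in(0,1)$ and let $\lambda$ be sufficiently large.*

*(a) For each fixed $x$, w.o.p. $\pi_{\max}(x)\le N^{-3/4}$.*

*(b) With probability tending to one, every $x$ has at most one heavy row $j$, and such a row satisfies $\pi(x,X_j)\ge(\pi_{\ell_2}(x,X_j)/3)^{1+\varepsilon}$.*

## 5. Conclusion

In the model studied here, a fully grown forest contains a faint but uniformly accurate copy of the true objective, hidden by spikes at the training points. Unconstrained optimization finds a spike. The proximity constraint excludes the spikes and yields an asymptotically optimal decision without retraining. Neither predictive accuracy nor predicted value reveals this improvement.

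We have not treated bootstrap multiplicities, interactions, dependent variables or non-Gaussian noise. The smallest sufficient sample size and the largest sufficient bound $c$ also remain open.

---

# Electronic companion

## EC.1. Proofs

### EC.1.1. Auxiliary results

Assumption 2 gives $s\le n^{1/3}$ and $m/n\le s^{-2}$. Any error $\tilde O(m/n)$ is $o(\alpha\sqrt s)$.

A label law is *admissible* if it is the law of $\sigma\zeta+\sum_{i\in I}\beta_i\xi_i$, where $I$ is a set of relevant variables and the $\xi_i$ are independent uniform signs. These laws are symmetric and uniformly sub-Gaussian. Thus w.o.p. all labels are at most $\Lambda$ in absolute value, and negligible events contribute negligibly to the expectations below.

We use the following *averaging principle*. If an event involving the data and auxiliary randomness holds w.o.p., then by Markov's inequality, w.o.p. its failure probability given the data is negligible.

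For a node $A$ with labels $y_j$ and a column $\chi\in\{-1,1\}^A$, the reduction in squared error is the square of the *score*
$$z_A(\chi)=\frac{\left|\sum_{j\in A}\chi_j(y_j-\bar y_A)\right|}{\sqrt{|A|(1-\bar\chi_A^2)}}.$$
Bars denote means. Constant columns are given score $-1$.

**Lemma EC.1.** *Let $A$ have $a\ge n^{\gamma/4}$ rows, with fixed labels bounded by $2\Lambda$ and empirical variance $\varsigma^2\ge\sigma^2/4$. Consider the scores of at most $n$ independent uniform columns, together with one fixed number. For $h\ge a^{-1/2}$, the two largest differ by at most $h$ with probability $\tilde O(h)$.*

*Proof.* We use the following consequence of Feller (1943). If independent centered variables have total variance one and are bounded by a sufficiently small $b$, their sum exceeds $u\in[0,b^{-1/3}]$ with probability $\bar\Phi(u)(1+O((1+u^3)b))$. Here $\bar\Phi$ is the standard normal tail.

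Apply this with $b=\tilde O(a^{-1/2})$. Since $\bar\chi_A^2\le\Lambda/a$ w.o.p., for $0\le u\le2\Lambda\varsigma$ we obtain, up to a negligible term,
$$\mathbb P(z_A>u)=2\bar\Phi(u/\varsigma)\bigl(1+\tilde O(a^{-1/2})\bigr).$$
The tail beyond $\Lambda\varsigma$ is negligible. We may assume $h\le\Lambda^{-2}$. It follows that for every real $u$,
$$\mathbb P(|z_A-u|\le h)\le\tilde O(h)\,\mathbb P(z_A>u)+\text{negligible}.$$
In a near tie, some random column is within $h$ of the maximum of all the other numbers. Apply the last inequality conditionally on that maximum and sum over columns. The probabilities of being the strict maximum sum to at most one. ∎

**The reference walk.** Start from a labeled set $A_0=A$ of at most $N$ rows. At step $k=0,1,\dots$, draw $m$ fresh uniform columns. If all are constant on $A_k$, stop and output its mean label. Otherwise, let $A_{k+1}$ be the rows of $A_k$ on which the best column equals $+1$. Let $V(A)$ be the expected output. We record four facts.

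- **(W1)** Adding a constant to the labels adds it to $V$. Negating the labels negates $V$.
- **(W2)** A given row survives $k$ splits with probability at most $2^{-k}$, because scores are unchanged when columns are negated.
- **(W3)** The walk stops within $D$ steps with probability $1-n^{-\omega(1)}$. While the size is at least $D/2$, each step keeps at most three quarters of the rows, except with probability $me^{-\Omega(D)}$. Every later split removes a row.
- **(W4)** Suppose the $a$ rows are i.i.d. with admissible labels, and $a2^{-k}\ge2n^{\gamma/4}$. For a fixed sequence of $k$ column choices, the resulting node is independent of the rows and of the unchosen columns. There are $\exp(O(L^2))$ sequences. Hence w.o.p. all these nodes have size $(1+o(1))a2^{-k}$, satisfy the hypotheses of Lemma EC.1, and have any given property that an i.i.d. sample has w.o.p.

**Lemma EC.2.** *Let $A$ consist of $a\in[n^\gamma,N]$ i.i.d. rows with admissible labels. A row may carry information besides its label. Put $t=\lfloor\frac57\log_2a\rfloor$. Let $\psi$ be a symmetric function of the rows in a node, bounded by their largest absolute label. Then w.o.p. $\mathbb E[\psi(A_t)\mid\text{rows}]$ is within $\tilde O(a^{-1/7})$ of its mean. In particular, $V(A)=\tilde O(a^{-1/7})$ w.o.p.*

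*Proof.* Put $\tau=a^{-1/7}$ and condition each row on $|y_j|\le\Lambda$. Set $\psi(A_t)=0$ on the negligible event that the walk stops earlier. By averaging, w.o.p. the label vector $y$ is such that (W4) holds w.o.p. over the columns.

For such a $y$, suppose $\|y-y'\|_2^2=\tilde O(\tau^2a)$. We claim that walks driven by $y$ and $y'$, with the same columns, agree for $t$ steps except with probability $\tilde O(\tau)$. If they agree up to $A_k$, Hoeffding's inequality shows that w.o.p. their scores differ by at most
$$h_k=2\Lambda\Bigl(|A_k|^{-1}\sum_{j\in A_k}(y_j-y_j')^2\Bigr)^{1/2}.$$
By (W2) and (W4), $\mathbb Eh_k=\tilde O(\tau)$. Also $|A_k|^{-1/2}=O(\tau)$. Lemma EC.1, summed over $k$, proves the claim.

Round the labels to multiples of $\tau$, obtaining $\hat y$. Let $\hat A_t$ be the node reached using $\hat y$, and put $\Psi=\mathbb E[\psi(\hat A_t)\mid\text{rows}]$, where $\psi$ still uses the original rows. By the claim, $\Psi$ is within $\tilde O(\tau)$ of the quantity of interest.

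Given $\hat y$, the rows are independent. By (W2), changing one of them changes $\Psi$ by at most $2\Lambda2^{-t}$. The squares of these bounds sum to $\tilde O(\tau^3)$. By the bounded differences inequality, $\Psi$ is w.o.p. within $\tilde O(\tau)$ of the symmetric function $\Gamma(\hat y)=\mathbb E[\Psi\mid\hat y]$.

Let $\hat y'$ be an independent copy of $\hat y$. There are $\tilde O(1/\tau)$ rounded values. By Bernstein's inequality for their counts, w.o.p. we can permute $\hat y'$ so that it differs from $\hat y$ in $\tilde O(\sqrt{a/\tau})=\tilde O(\tau^3a)$ positions. Couple the underlying rows to be equal elsewhere. By the claim, both walks follow the walk of $y$ except with probability $\tilde O(\tau)$. Their final node contains a differing position with probability $\tilde O(\tau^3a2^{-t})=\tilde O(\tau)$.

Thus $\Gamma(\hat y)-\Gamma(\hat y')=\tilde O(\tau)$ w.o.p., which proves concentration. For the last assertion, take $\psi=V$ and note that $\mathbb EV(A)=0$ by symmetry. ∎

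**Lemma EC.3.** *An admissible law of variance $v$ has density $p=\varphi_ve^r$, where $\varphi_v$ is the centered normal density of variance $v$, the function $r$ is even, and $r',r''=\tilde O(1/s)$ on $[-4\Lambda,4\Lambda]$.*

*Proof.* The moment generating function is $\mathcal M(z)=e^{\sigma^2z^2/2}\prod_{i\in I}\cosh(\beta_iz)$. For complex $y$ with $|y|\le5\Lambda$, inversion along $z=y/v+\mathrm i u$ gives
$$\frac{p(y)}{\varphi_v(y)}=\int_{\mathbb R}\mathcal M(z)e^{-vz^2/2}\,\varphi_{1/v}(u)\,du.$$
For $|u|\le\Lambda^2$, we have $\mathcal M(z)e^{-vz^2/2}=1+O(|z|^4\sum\beta_i^4)=1+\tilde O(1/s)$. For $|u|>\Lambda^2$, the inequality $|\cosh w|\le e^{(\operatorname{Re}w)^2/2}$ bounds the integrand by $e^{-\sigma^2u^2/4}$. Hence $r$ is analytic and $\tilde O(1/s)$ on the disc. Cauchy's estimates finish the proof. ∎

**The marked walk.** Take $a\in[n,N]$ i.i.d. rows $(y_j,\xi_j)$ with $y_j=\beta\xi_j+w_j$. Here $\beta=\beta_i$ for a relevant $i$, $\xi_j$ is a uniform sign, and $w_j$ is independent with an admissible law that omits $i$. At step $t$ of the reference walk, replace one column by $\xi$. If it wins, keep the rows with $\xi_j=u$, where $u$ is a fixed sign. Let $R_t$ be the expected output, averaged also over the rows, and put $a_t=a2^{-t}$.

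**Lemma EC.4.** *There are constants $c_0,K>0$ such that*
$$R_t=\begin{cases}\beta u+o(s^{-1/2}),&a_t\ge\Lambda^Ks,\\ O(s^{-1/2}),&c_0sL\le a_t<\Lambda^Ks,\\ \tilde O(s^{-2/3}),&a_t<c_0sL.\end{cases}$$

*Proof.* Let $\mathcal W$ be the event that $\xi$ wins. Negating all $(w_j,\xi_j)$ preserves every score. Off $\mathcal W$, it also preserves the path and negates the output. So the complement of $\mathcal W$ contributes zero. With $B=\{j\in A_t:\xi_j=u\}$ and $\operatorname{bias}(B)=V(B)-\bar y_B$, we have
$$R_t=\mathbb E\bigl[\mathbb 1_{\mathcal W}\,(\beta u+\bar w_B+\operatorname{bias}(B))\bigr].\tag{EC.1}$$

**Step 1: small nodes.** Let $a_t<c_0sL$. Given the labels and $A_t$, the $\xi_j$ are independent. By Lemma EC.3, their means satisfy $|\mu_j|=O(|\beta|(1+|y_j|))$. Applying (W4) at the first $k$ with $a_k<c_0sL$ gives $\sum_{A_t}\mu_j^2=O(c_0L)$ w.o.p.

A uniform column wins with probability at most $1/m$. The likelihood ratio of $\xi$ to a uniform column has fourth moment $\prod(1+6\mu_j^2+\mu_j^4)$. By Hölder's inequality, the conditional probability of $\mathcal W$ is at most
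$$m^{-3/4}\exp\Bigl(2\sum_{A_t}\mu_j^2\Bigr)\le m^{-2/3}$$
for small $c_0$. Since $m\ge s$, the third case follows. From now on, $a_t\ge c_0sL$.

**Step 2: the child's mean.** Let $\phi_j$ be $w_j$ or $\xi_jw_j$, and put $\Sigma_k=\sum_{A_k}\phi_j$. If $\chi$ wins at step $k<t$, then
$$\Sigma_{k+1}=\tfrac12\Sigma_k+\tfrac12\sum_{A_k}\chi_j\phi_j.$$
Bound the last sum by its maximum over the $m$ columns. By (W2), its expected absolute value is $O(\sqrt{La_k})$. Summing the recursion gives $\mathbb E|\Sigma_t|=O(\sqrt{La_t})$, and hence
$$\mathbb E|\bar w_B|=O(\sqrt{L/a_t}).$$
By (W4), w.o.p. the fresh columns have scores $\tilde O(1)$, while $\xi$ has score at least $|\beta|\sqrt{a_t}/2-\tilde O(1)$. So $\mathcal W$ holds w.o.p. when $a_t\ge\Lambda^Ks$ and $K$ is large. It remains to show that the bias term in (EC.1) is $o(s^{-1/2})$.

**Step 3: reflection.** Fix a sequence $\omega\in\{1,\dots,m\}^t$ of column choices. It defines nodes $A_0,\dots,A_t$ and $B$ without reference to $w$ or to the unchosen columns. Let $\mathcal W_\omega$ be the event that these choices, followed by $\xi$, all win strictly. The events $\mathcal W_\omega$ are disjoint.

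Define an involution $\iota_\omega$ as follows. For $j\in B$, replace $w_j$ by $2\bar w_B-w_j$, and negate entry $j$ of every unchosen column from steps $0,\dots,t$. By (W1), this negates $\operatorname{bias}(B)$. Lemma EC.2 gives $\operatorname{bias}(B)=\tilde O(s^{-1/7})$ w.o.p.

The reflection preserves Lebesgue measure and $\sum_Bw_j^2$. By Lemma EC.3, the logarithm of its density ratio is, w.o.p.,
$$\sum_B\bigl(r(w_j-2\bar w_B)-r(w_j)\bigr)=-2\bar w_B\sum_Br'(w_j)+\tilde O(|B|\bar w_B^2/s)=\tilde O(1/s).$$
Here $\bar w_B=\tilde O(|B|^{-1/2})$, and $\sum_Br'(w_j)=\tilde O(\sqrt{|B|}/s)$ because $r'$ is odd. Let $\mathcal G_\omega$ be the event that the absolute bias and absolute log-ratio obey these two bounds. It is invariant under $\iota_\omega$.

The scores of the chosen columns and of $\xi$ do not change. Indeed, these columns are constant on $B$, and $\sum_By_j$ is preserved. For an unchosen column $\chi$ at step $k$, the sum in the numerator of the score changes by exactly
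$$2(\bar y_{A_k}-\bar y_B)\sum_{j\in B}\chi_j.$$
This is $\tilde O(s^{-1/2}\sqrt{|B|})$ w.o.p. The denominator changes by a factor $1+\tilde O(1/|A_k|)$. Thus w.o.p., for all $\omega$, every score changes by $\tilde O(s^{-1/2})$.

Put $\mathcal S_\omega=\mathcal W_\omega\cap\iota_\omega\mathcal W_\omega\cap\mathcal G_\omega$. Apart from a negligible event, an outcome in $\mathcal W\setminus\bigcup_\omega\mathcal S_\omega$ has a winning margin $\tilde O(s^{-1/2})$ at some step. By Lemma EC.1, this has probability $\tilde O(s^{-1/2})$. These outcomes contribute $\tilde O(s^{-1/2-1/7})$ to the bias term.

Each $\mathcal S_\omega$ is invariant, so a change of variables gives
$$\bigl|\mathbb E[\mathbb 1_{\mathcal S_\omega}\operatorname{bias}(B)]\bigr|\le\tilde O(s^{-1-1/7})\,\mathbb P(\mathcal S_\omega).$$
Summing over $\omega$ completes the proof. ∎

**Lemma EC.5.** *Fix a point $z$, a cell containing it, and a set $\Delta$ of $\delta n$ variables. Form a node from at most $N$ independent rows conditioned to lie in the cell, possibly together with a fixed row at $z$. There is $\eta=\tilde O(1/s)$ such that, w.o.p., the probability over candidates of splitting on a variable in $\Delta$ is at most $\delta+\eta$.*

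*If the node has at least $n$ rows, this probability is w.o.p. within $\eta$ of $\delta$, even after one further fixed row is added. Fixed rows are assumed to have labels bounded by $\Lambda$.*

*Proof.* The candidates include a relevant or fixed variable with probability at most $(s+D)m/n=\tilde O(1/s)$. Condition on the labels and multiply each remaining column by the corresponding entry of $z$. These columns are i.i.d.

Partition them into blocks of size $m$, leaving fewer than $m$ over. The blocks are independent. Given that a block produces a split, its winner is uniform in the block. A split occurs w.o.p. if the node has at least $n$ rows. By Hoeffding's inequality, the fraction of blocks with a winner in $\Delta$ obeys the asserted bounds w.o.p., with error $\tilde O(\sqrt{m/n}+s/n)=\tilde O(1/s)$. Now average over partitions.

With a further fixed row, the blocks remain independent. Replacing its entries by uniform signs changes each score by $\tilde O(n^{-1/2})$ w.o.p. By Lemma EC.1, this changes a block's winner with probability $\tilde O(n^{-1/2})\le\tilde O(1/s)$. The row at $z$ does not affect the use of that lemma, since scores are invariant under negating columns. ∎

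### EC.1.2. Proof of Proposition 1

Subtract $f_S(x)$ from the labels, and multiply each irrelevant column outside $S$ by the corresponding entry of $x$. These columns are uniform and independent of each other, of the labels and of the relevant columns.

**Step 1: disjoint candidate sets.** At step $k$, draw a random ordering of all variables. Let $C_k$ be its first $m$ elements. Let $C_k'$ be its first $m$ elements outside
$$W_k=S\cup C_0'\cup\dots\cup C_{k-1}'.$$
Run the actual tree with the sets $C_k$. At each node, rank all variables by score, using independent random priorities for ties. Since $C_k\setminus W_k\subseteq C_k'$, using $C_k'$ gives the same move unless

1. the best element of $C_k'$ lies outside $C_k$, or
2. the best element of $C_k$ is nonconstant and lies in $W_k$.

The order within $C_k'$ is uniform, and exactly its last $|C_k\cap W_k|$ elements lie outside $C_k$. So the first event has probability $|W_k|/n$.

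For the second, condition on the earlier rankings and winners. Except with negligible probability, each winner was in the upper half of its ranking. The losing candidates at that step form a uniform subset of the variables ranked below it. Each set of replacements $C_{k'}'\setminus C_{k'}$ is drawn uniformly from at least $n/2$ variables. Hence a given nonconstant variable belongs to $W_k$ with conditional probability $O(Dm/n)$. The next winner is conditionally independent of $W_k$.

Summing over steps, the use of $C_0',\dots,C_{D-1}'$ changes the expected prediction by $\tilde O(m/n)$. These sets form a uniform list of distinct variables outside $S$. The list contains two relevant variables with probability $\tilde O((sm/n)^2)=\tilde O(m/n)$. The expected prediction is therefore
$$p_0H_0+p_1\sum_{\substack{i\le s\\ i\notin S}}\ \sum_{t<D}H_{i,t}+\tilde O(m/n),\tag{EC.2}$$
where $p_0\le1$ and $p_1=(1+o(1))m/n$. Here $H_0$ is the expected prediction given that no relevant variable is offered. The term $H_{i,t}$ is the expected prediction given that $i$ is the only one offered, at step $t$.

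**Step 2: one relevant variable.** Given the labels and column $i$, the quantity $H_{i,t}$ is a U-statistic of order $mD-1$ in the irrelevant columns. By Hoeffding's inequality for U-statistics, it is w.o.p. within $\tilde O(\sqrt{m/n})=\tilde O(1/s)$ of its conditional mean. By (W3), that mean is the value of the marked walk given the rows, with $u=x_i$, up to $n^{-\omega(1)}$.

If $t\ge\lfloor\frac57\log_2b\rfloor$, Lemma EC.2 shows that this value is $R_t+\tilde O(b^{-1/7})$ w.o.p. For smaller $t$, w.o.p. the marked column wins and its child has at least $n^5$ rows. Lemma EC.2 and (W4) then give the value $\beta_ix_i+\tilde O(n^{-5/7})$.

In Lemma EC.4, the first case covers $\log_2(b/s)-O(\sqrt L)$ steps and the second covers $O(\sqrt L)$ steps. Consequently, w.o.p.,
$$\sum_{t<D}H_{i,t}=\beta_ix_i\log_2(n^{20}/s)+o(L/\sqrt s).\tag{EC.3}$$

**Step 3: no relevant variable.** We show that $H_0=\tilde O(m/n)$ w.o.p. Put $t=\lfloor\log_2(b/n^7)\rfloor$ and $Q=\lfloor n/(2mD)\rfloor$. From a random ordering of the irrelevant columns outside $S$, form $Q$ upper blocks of size $mt$ and $Q$ lower blocks of size $m(D-t)$, all disjoint.

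Use upper block $k$ for the first $t$ steps, reaching a node $A^k$. Continue from $A^k$ with lower block $l$, and call the prediction $P_{kl}$. Then $H_0$ is the average of $Q^{-2}\sum_{k,l}P_{kl}$ over orderings and tie-breaking.

Given the labels, the nodes $A^k$ are independent. W.o.p. each has size $\Theta(n^7)$ and satisfies $V(A^k)=\tilde O(1/n)$, by (W4) and Lemma EC.2. By (W2), a node meets the earlier nodes of this size with conditional probability $O(Qn^72^{-t})=O(n^{-5})$. So w.o.p. at most $\Lambda$ nodes meet an earlier one. Discarding them costs $\tilde O(1/Q)$.

Given the labels and upper blocks, the remaining $P_{kl}$ depend on disjoint sets of matrix entries. They are therefore independent, with means $V(A^k)\pm n^{-\omega(1)}$. There are $(1-o(1))Q^2$ of them, so their average is $\tilde O(1/Q)=\tilde O(m/n)$ w.o.p. The averaging principle gives the same bound for $H_0$.

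Substitute this bound and (EC.3) into (EC.2). Including the missing terms with $i\in S$ changes the sum by $\tilde O(m/n)$. Adding back $f_S(x)$ proves the proposition. ∎

### EC.1.3. Proof of Proposition 2

W.o.p. all labels are bounded by $\Lambda$, and every $J_S$ has size $(1\pm0.1)N2^{-\ell}$. Fix $x$ and $j$, and condition on row $j$. Given a set $J_S$ of this size, the property fails with probability at most a negligible $\nu$, over the rows and the subsample.

Call $S$ *bad* if $J_S$ has this size and the failure probability over subsamples exceeds $\sqrt\nu$. Badness depends only on $J_S$ and its rows. By Markov's inequality, $\mathbb P(S\text{ bad}\mid J_S)\le\sqrt\nu$.

Call a family of sets *separated* if its row sets $J_S$ are disjoint and any two members share at most $\ell/2$ variables. Fix $S_1,\dots,S_n$ with the latter property. The union of their cells has measure
$$q\ge n2^{-\ell}-n^22^{-3\ell/2}.$$
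Sum over the possible disjoint row sets $J_1,\dots,J_n$. The probability that the family is separated and all its members are bad is at most
$$\sum_{J_1,\dots,J_n}(1-q)^{N-1-\sum|J_k|}\prod_{k=1}^n\bigl(2^{-\ell|J_k|}\sqrt\nu\bigr)=\nu^{n/2}(1-q+n2^{-\ell})^{N-1}\le e\,\nu^{n/2}.$$
The last step uses $Nn^22^{-3\ell/2}\le n^2N^{-0.2}\le1$. There are at most $2^nNn^{\ell n}$ choices of $x$, $j$ and the family. Thus w.o.p. no pair $(x,j)$ has a separated family of $n$ bad sets.

For each pair, take a maximal separated family of bad sets, and let $U$ be the union of its row sets. Then $|U|\le2nN2^{-\ell}$. Every bad $S$ either has $J_S\cap U\ne\emptyset$ or shares more than $\ell/2$ variables with a member of the family.

Each split uses a variable from a given member with conditional probability at most $\ell m/n$. So the second alternative occurs on the path of $x$ with probability at most
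$$n\,2^\ell(\ell m/n)^{\ell/2}=n^{-\omega(1)}.$$
Finally, the probability that the subsample violates the property of some set that is not bad is at most $n^\ell\sqrt\nu$, which is negligible. ∎

### EC.1.4. Proof of Proposition 3

**Step 1: fixed points.** W.o.p. a fixed $x$ differs from every $X_j$ in at least $0.49n$ variables. Condition on row $j$, and apply Lemma EC.5 with $z=X_j$ and $\Delta$ the set of disagreements. Take a union bound over cells and average over subsamples. Each of the first $\ell_1$ splits then separates the two points with conditional probability at least $0.49-\eta$. Hence, w.o.p.,
$$\pi(x,X_j)\le\pi_{\ell_1}(x,X_j)\le(0.51+\eta)^{\ell_1}+\text{negligible}\le N^{-3/4}.$$
This proves (a). The same argument with a further fixed row gives, w.o.p.,
$$\pi_{\ell_1}(X_j,X_{j'})\le N^{-3/4}\qquad\text{for all }j\ne j'.\tag{EC.4}$$
Distinct rows also differ w.o.p. in at least $0.49n$ variables. A node with two or more rows therefore becomes a leaf with negligible probability.

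**Step 2: depth.** Put $k=\lceil\sqrt\lambda\log_2n\rceil$ and $d'=\lceil(1+3/\sqrt\lambda)\log_2N\rceil$. The probability that some $k$ rows agree on some $d'$ variables is at most
$$N^kn^{d'}2^{-(k-1)d'}\to0.$$
Every split removes a row. So with probability tending to one, all trees have depth at most $d'+k\le(1+5/\sqrt\lambda)\log_2N$. For large $\lambda$, this is at most $\ell_2+\varepsilon g$.

**Step 3: arbitrary points.** Given $(x,j)$, let $\Delta$ be the set of variables on which $x$ and $X_j$ differ, and put $\delta=|\Delta|/n$. Apply Proposition 2 at depth $\ell_1$ to the following property. If the cell contains $X_j$, then the conclusions of Lemma EC.5 hold in all its subcells containing $X_j$, and those of depth at most $\ell_2$ have at least $n$ retained rows.

By (EC.4), the depth-$\ell_1$ cell of $x$ contains both $X_j$ and a row of $U$ with probability at most $2nN^{0.2}N^{-3/4}$. We obtain an event $\mathcal B(x,j)$ of probability at most $N^{-1/2}$, determined by the subsample and the first $\ell_1$ levels, with the following property.

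> **(S)** Suppose $\mathcal B(x,j)$ does not occur and $x$ is with $X_j$ at depth $\ell_1$. Then each later node on the path of $X_j$ splits on $\Delta$ with conditional probability at most $\delta+\eta$. Before depth $\ell_2$, this probability is at least $\delta-\eta$.

Write $\pi_{\ell_2}=\pi_{\ell_2}(x,X_j)$. By (S),
$$\pi_{\ell_2}\le(1-\delta+\eta)^g+N^{-1/2}.$$
If $j$ is heavy, this gives $(1-\delta+\eta)^g\ge\pi_{\ell_2}/2$. Hence $\delta\le\eta+24L/g\le0.1$ for large $\lambda$. Two rows cannot both be this close to $x$, so the heavy row is unique. Since $\eta g\to0$, we also have
$$(1-\delta-\eta)^g\ge\pi_{\ell_2}/3.\tag{EC.5}$$
At most $\varepsilon g$ splits follow depth $\ell_2$. A second use of (S) gives
$$\pi(x,X_j)\ge(\pi_{\ell_2}-N^{-1/2})(1-\delta-\eta)^{\varepsilon g}\ge(\pi_{\ell_2}/3)^{1+\varepsilon}.$$
This proves (b). ∎

### EC.1.5. Proof of Theorem 1

Apply Proposition 2 at depth $\ell_2$. The property is the conclusion of Proposition 1 for the retained rows of $J_S$. Stopping after $D$ further levels has no effect, by the depth bound above.

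Given $x$, let $j$ be its heavy row, or any row if there is none. Let $\mathcal E(x)$ be the event that $j$ is retained and lies in the depth-$\ell_2$ cell of $x$. Let $S$ be the set of variables defining that cell. Let $G(x)$ be the expected prediction given the subsample and the first $\ell_2$ levels.

No row of $U$ is heavy for $x$. So the cell meets $U$ with probability at most $(4n^{21}/\rho)n^{-23}$. Therefore, outside an event of probability $O(n^{-2})$,
$$\mathcal E(x)\text{ occurs}\quad\text{or}\quad G(x)=h_S(x)+o(\alpha\sqrt s).\tag{EC.6}$$
Note that $h_S(x)=o(1)$ uniformly. With probability tending to one, $M=\max_j|Y_j|$ is $O(\sqrt L)$. Taking expectations over the tree gives
$$F(x)=\mathbb Eh_S(x)+o(\alpha\sqrt s)+O\bigl(M\pi_{\ell_2}(x,X_j)\bigr).\tag{EC.7}$$

W.o.p. every cell of depth at most $\ell_2$ has at least $n^{20}/2$ retained rows. In each such cell, the irrelevant variables have scores $\tilde O(1)$, and the unfixed relevant variables have scores at least $n^9$. Thus, for all but a negligible fraction of subsamples, an unfixed relevant variable wins whenever it is the only relevant candidate.

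A given relevant variable is the only relevant candidate at a node with probability $(1-o(1))m/n$, and it is a candidate with probability $m/n$. Since $\ell_2m/n\to0$, it belongs to $S$ with probability $(1+o(1))\ell_2m/n$. Also
$$\ell_2+\log_2(n^{20}/s)=\log_2(N/s)+O(1).$$
Hence $\mathbb Eh_S(x)=\alpha f(x)+o(\alpha\sqrt s)$. By Proposition 3(b),
$$\pi_{\ell_2}(x,X_j)\le n^{-23}+3\pi_{\max}(x)^{1-\varepsilon}.$$
Substituting both into (EC.7) proves the theorem. ∎

### EC.1.6. Proof of Theorem 2

Since $T\ge n^4$, Hoeffding's inequality and a union bound give, w.o.p.,
$$\max_x|F_T(x)-F(x)|\le n^{-5/4},\qquad\max_{x,j}|\pi_T(x,X_j)-\pi(x,X_j)|\le n^{-5/4}.\tag{EC.8}$$
Fix a maximizer $x^*$ of $f$, independently of the data. By Proposition 3(a) and (EC.8), it is feasible.

Every feasible $x$ has $\pi_{\max}(x)\le2m/n$. Take $\varepsilon=\gamma/4$ in Theorem 1. Then
$$L(2m/n)^{1-\varepsilon}\le2L(m/n)n^{\gamma/4}=o(\alpha\sqrt s).$$
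So $F_T=\alpha f+o(\alpha\sqrt s)$ on the whole feasible set. The inequality $F_T(\hat x)\ge F_T(x^*)$ now gives $f(\hat x)\ge Z^*-o(\sqrt s)$.

By Proposition 3(a) and averaging, w.o.p. all but a negligible fraction of the cube is feasible. On the feasible set, $F_T=O(\alpha\sqrt s)=o(1)$. Elsewhere, $|F_T|\le M$. Hence $\mathbb E_XF_T(X)^2\to0$ in probability, while $\mathbb E_Xf(X)^2\ge\kappa^{-2}$. This proves the second assertion. ∎

### EC.1.7. Proof of Theorem 3

Put $\theta=\rho\sigma/(5\sqrt{\kappa^2+\sigma^2})$. Choose $\varepsilon\le\theta^3/16$ so small that $(\theta/2)^\varepsilon\ge1-\theta/4$, and then take $\lambda$ large. We use the notation of Section EC.1.5.

**Step 1: the optimum has a heavy row.** With probability tending to one,
$$\max_jY_j\ge\sigma\sqrt{\log N},\qquad M\le2\sqrt{(\kappa^2+\sigma^2)\log N}.$$
Consider the training point with the largest label. Its own row is heavy for it. When that row is retained, the tree predicts its label, except with negligible probability. By (EC.6), $\max F\ge2.5\theta M-o(1)$.

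Let $x$ maximize $F_T$. By (EC.8), $F(x)\ge2.4\theta M$. By (EC.6), $F(x)\le M\,\mathbb P(\mathcal E(x))+o(1)$. So $\mathbb P(\mathcal E(x))\ge2\theta$, and $x$ has a heavy row $j$. By (EC.5),
$$(1-\delta-\eta)^g\ge\theta/2.\tag{EC.9}$$

**Step 2: that row has a large label.** On $\mathcal E(x)\setminus\mathcal B(x,j)$, property (S) and (EC.9) show that $x$ reaches the leaf of $X_j$ with conditional probability at least $1-\theta/4$. On this event,
$$|G(x)-Y_j|\le\theta M/2+o(1).\tag{EC.10}$$
Together with (EC.6) and $F(x)\ge2.4\theta M$, this gives $Y_j\ge1.8\theta M$.

**Step 3: every relevant variable is copied.** Suppose $x$ differs from $X_j$ on a relevant variable $i$. Let $x'$ be obtained by flipping $x_i$. Row $j$ is heavy for $x'$, and (EC.10) holds for $x'$ on $\mathcal E(x')\setminus\mathcal B(x',j)$, because $x'$ is closer to $X_j$. We compare $x$ and $x'$ in the same tree. Their paths agree until a split on $i$.

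If $i\notin S$, their predictions can differ only through one of at most $\varepsilon g$ later splits. This case contributes at least $-2M\varepsilon gm/n$ to $F(x')-F(x)$.

If $i\in S$, which has probability at most $\ell_2m/n$, then $\mathcal E(x)$ fails. By (EC.6) and (EC.10), outside an event of probability $O(n^{-2})$,
$$G(x')-G(x)\ge\theta M\,\mathbb 1_{\mathcal E(x')}-o(1).$$

To bound $\mathbb P(\mathcal E(x'),\,i\in S)$, fix a depth $t\in[\ell_1,\ell_2)$ and consider three successive events.

1. Row $j$ is retained, $\mathcal B(x,j)$ does not occur, and $x$ is with $X_j$ at depth $t$. This has probability at least $\theta$, even after we exclude the negligible set of subsamples from Section EC.1.5.
2. The next split is on $i$. This has conditional probability at least $m/(2n)$.
3. The point $x'$ stays with $X_j$ until depth $\ell_2$. By (S) and (EC.9), this has conditional probability at least $\theta/2$.

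The resulting events are disjoint for different $t$, so $\mathbb P(\mathcal E(x'),\,i\in S)\ge\theta^2gm/(4n)$. Altogether, for large $n$,
$$F(x')-F(x)\ge\Bigl(\frac{\theta^3}4-2\varepsilon\Bigr)\frac{Mgm}n-o\Bigl(\frac{Lm}n\Bigr)\ge\frac mn.$$
By (EC.8), this contradicts the optimality of $x$. Thus $x$ agrees with $X_j$ on every relevant variable, and $f(x)=f(X_j)=O(\sqrt{\log n})$. ∎
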